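\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Minimax Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the empirical canonical correlations are exactly minimax for detecting dependence in Gaussian data with unknown covariances, at every finite sample size. If one view is scalar, thresholding the empirical canonical correlation is a maximin test in every dimension, at every level and for every separation. This settles the minimax character of the $R^2$ test, which Giri and Kiefer proved in 1964 for two predictors and three observations. The proof also covers Hotelling's $T^2$ test. It further shows that, at any prescribed accuracy, a monotone function of the empirical canonical correlation matches the worst-case confidence of any other estimator. If both views have dimension at least two, the opposite holds: for every level, every separation and every sample size at least the total dimension, no test based on the empirical canonical correlations is maximin. The same dichotomy holds for multivariate analysis of variance.
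\end{abstract}

\section{Introduction}
\label{sec:intro}

Canonical correlation analysis (CCA; Hotelling, 1936) measures the dependence between two centered random vectors $x\in\bbR^p$ and $y\in\bbR^q$ by
\begin{equation}\label{e:cca}
\rho_1=\max_{u,v}\ \frac{u^\top\Sigma_{xy}v}{\sqrt{u^\top\Sigma_{xx}u}\,\sqrt{v^\top\Sigma_{yy}v}},
\end{equation}
where $\Sigma_{xx},\Sigma_{xy},\Sigma_{yy}$ are the blocks of the joint covariance. With $k=\min(p,q)$, the canonical correlations $\rho_1\ge\dots\ge\rho_k$ are the singular values of $\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. Given $N$ samples, stored as the rows of $X\in\bbR^{N\times p}$ and $Y\in\bbR^{N\times q}$, empirical risk minimization (ERM) returns the singular values $\hrho_1\ge\dots\ge\hrho_k$ of
\begin{equation}\label{e:erm}
(X^\top X)^{-1/2}\,X^\top Y\,(Y^\top Y)^{-1/2}.
\end{equation}
When $q=1$, the quantity $\hrho_1^2$ is the $R^2$ statistic of linear regression.

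How many samples does it take to learn $\rho_1$, and does ERM use them in the best possible way? Gao, Garber, Srebro, Wang and Wang (2019) showed that $O(d\log^2d/\epsilon^2)$ sub-Gaussian samples, with $d=p+q$, suffice for $|\hrho_1-\rho_1|\le\epsilon$ when $\epsilon$ is small. They also bounded the sample complexity of the canonical directions, and left open whether their analysis of ERM is tight. Minimax rates for the directions are known up to constants (Gao, Ma and Zhou, 2017; Ma and Li, 2020). Sharp high-dimensional limits are known for ERM (Bao et al., 2019), and for the minimax risk when the marginal covariances are the identity (arXiv:2612.50207).

The finite-sample question is much older. Simaika (1941) proved that the $R^2$ test and Hotelling's $T^2$ test are most powerful among tests whose power is unchanged by linear changes of coordinates. For most classical tests, the Hunt--Stein theorem turns such a statement into minimaxity among \emph{all} tests. It does not apply here, because the general linear group is not amenable. Stein showed that its conclusion can actually fail for this group (see James and Stein, 1961). Giri, Kiefer and Stein (1963) proved that $T^2$ is minimax for $p=2$ and $N=3$, and Giri and Kiefer (1964b) did the same for $R^2$. To our knowledge the general $R^2$ problem has remained open since then, as has the problem for two multivariate views. Later work on $T^2$ is discussed in Section~\ref{sec:main}.

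\paragraph{Our contributions} We resolve both problems.
\begin{itemize}
\item First, we prove that the $R^2$ test is exactly maximin for $\rho_1\le\theta_0$ against $\rho_1\ge\theta$, for all $N>p$, all $\theta_0<\theta$ and all levels (Theorem~\ref{thm:test}). The same holds for $T^2$. The least favorable priors are built from the exit distributions of a Markov chain, so no integral equation has to be solved.
\item Second, we extend exact optimality from testing to estimation. If one view is scalar, then for any estimator and any $\epsilon$, some monotone function of $\hrho_1$ has at least the same worst-case probability of being within $\epsilon$ of $\rho_1$. This holds simultaneously at all values of $\rho_1$ (Theorem~\ref{thm:estimate}).
\item Third, we prove that exact optimality ends there. If $p,q\ge2$ and $N\ge p+q$, then for every level and every $\theta$, no test based on $\hrho_1,\dots,\hrho_k$ is maximin for $\rho_1=0$ against $\rho_1\ge\theta$ (Theorem~\ref{thm:dichotomy}). The same is true in multivariate analysis of variance (MANOVA). Thus the Hunt--Stein conclusion fails in these two standard problems.
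\end{itemize}

\noindent\textbf{Notation\ } The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. For $a\in\bbR^p_+$ we write $|a|=\sum_ia_i$. The rising factorial is $(b)_m=b(b+1)\cdots(b+m-1)$. Population canonical correlations are called $\rho_i$, and particular values of $\rho_1$ are called $\theta,\theta_0,\theta_1,\dots$.

\section{Problem setup}
\label{sec:setup}

\paragraph{Assumptions} Unless stated otherwise, $N\ge p+q$. Covariance matrices are positive definite and otherwise unknown.

\paragraph{Distribution classes} We treat two Gaussian models together.
\begin{itemize}
\item \textbf{(Random design)} The rows of $(X,Y)$ are independent draws from a centered Gaussian distribution, and the $\rho_i$ are its canonical correlations. Put $\rmax=1$.
\item \textbf{(Fixed design)} The matrix $Y$ is known and has orthonormal columns. For an unknown $M\in\bbR^{p\times q}$, the rows of $X-YM^\top$ are independent $\mathcal N(0,\Sigma)$ vectors. The $\rho_i$ now denote the singular values of $\Sigma^{-1/2}M$. Put $\rmax=\infty$.
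\end{itemize}
The fixed design is the canonical form of MANOVA. If $q=1$ and $Y$ has constant entries, it is the problem of testing a mean vector, and $\hrho_1^2=T^2/(N-1+T^2)$. In both models $\rho_1\in[0,\rmax)$, the $\hrho_i$ are defined by \eqref{e:erm}, and their joint law depends only on the $\rho_i$.

\paragraph{Measure of error} A \emph{test} is a measurable function $\varphi$ of the data with values in $[0,1]$. A \emph{rule} is a tuple of tests $(\varphi_0,\dots,\varphi_m)$ with sum one, where $\varphi_j$ is the probability of decision $j$. A test is \emph{ERM-based} if it is a function of $\hrho_1,\dots,\hrho_k$. We measure performance in the worst case over all nuisance parameters:
\[
\kappa(\varphi,\theta)=\inf\{\bbE\varphi:\ \text{the distribution has }\rho_1=\theta\}.
\]
For $0\le\theta_0<\theta<\rmax$ and $\alpha\in(0,1)$, consider
\begin{equation}\label{e:problem}
H_0:\rho_1\le\theta_0\qquad\text{against}\qquad H_1:\rho_1\ge\theta .
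\end{equation}
A test has level $\alpha$ if $\sup_{H_0}\bbE\varphi\le\alpha$. It is \emph{maximin}, or minimax, if it maximizes $\inf_{H_1}\bbE\varphi$ among all tests of level $\alpha$.

The Hunt--Stein argument does apply to triangular changes of coordinates, as Giri, Kiefer and Stein observed. Write $X=Q_xL_x^\top$ and $Y=Q_yL_y^\top$, where $Q_x,Q_y$ have orthonormal columns and $L_x,L_y$ are lower triangular with positive diagonals. In the fixed design $L_y=I$. The matrix
\[
R=Q_x^\top Q_y\in\bbR^{p\times q}
\]
has singular values $\hrho_1,\dots,\hrho_k$. For $P\in\bbR^{p\times q}$ with $\norm P<\rmax$, define a distribution $\bbP_P$ and a constant $C(P)$ by
\begin{align*}
&\text{inverse covariance }\begin{pmatrix}I&-P\\-P^\top&I\end{pmatrix},&& C(P)=\det(I-P^\top P)^{N/2}&&\text{(random design)},\\
&\Sigma=I,\quad M=P,&& C(P)=\exp(-\tfrac12\tr P^\top P)&&\text{(fixed design)}.
\end{align*}

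\begin{lemma}[Triangular reduction]\label{lem:reduction}
Let $N\ge\max(p,q)$.
\begin{enumerate}
\item[(a)] The $\rho_i$ of $\bbP_P$ are the singular values of $P$. Every distribution in the model gives $R$ the same law as some $\bbP_P$ with the same $\rho_i$.
\item[(b)] The density of $R$ under $\bbP_P$, relative to its law under $\bbP_0$, is
\begin{equation}\label{e:likelihood}
\ell_P(R)=C(P)\,\bbE\exp\big(\tr(P^\top L_xRL_y^\top)\big),
\end{equation}
where the expectation is over $L_x,L_y$ distributed as under $\bbP_0$.
\item[(c)] For every rule $(\varphi_j)$ and all values $(\theta_j)$, there is a rule $(\bar\varphi_j)$ depending only on $R$ such that $\bbE_P\bar\varphi_j\ge\kappa(\varphi_j,\theta_j)$ whenever $\norm P=\theta_j$.
\end{enumerate}
\end{lemma}

We also need to know that stronger correlations are easier to detect.

\begin{lemma}[Monotone power]\label{lem:monotone}
If an ERM-based test is nondecreasing in each $\hrho_i$, then its expectation is nondecreasing in each $\rho_i$.
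\end{lemma}

For $k=1$ this is classical. For general $k$ it is the monotonicity question studied by Perlman and Olkin (1980) and Groeneboom and Truax (2000). We derive it from the standard monotone coupling of Dyson-type eigenvalue processes. The proofs of all statements are in the appendices.

\begin{remark}
Unknown means in the random design cost exactly one sample. Adding translations to the group in the proof of Lemma~\ref{lem:reduction} keeps it solvable, and the centered data are equivalent to $N-1$ observations with mean zero.
\end{remark}

\begin{remark}
Gao et al.\ (2019) assume $\gamma I\preceq\Sigma_{xx},\Sigma_{yy}\preceq I$. The maximin power under this restriction converges to the unrestricted one as $\gamma\to0$. Indeed, after the data are multiplied by $\gamma^{-1/4}$, the restricted classes increase to the full model, and one can take a weak-$*$ limit of optimal tests.
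\end{remark}

\section{Exact optimality of ERM with a scalar view}
\label{sec:scalar}

In this section $q=1$, so $P$ and $R$ are vectors. Put $r_i=R_i^2$, so that $|r|=\hrho_1^2$. ERM keeps only $|r|$, whereas the likelihood \eqref{e:likelihood} depends on each coordinate in a different way. We need priors on the direction of $P$ under which the individual coordinates are of no use.

\paragraph{Roadmap for this section} We write the likelihood as a product (Lemma~\ref{lem:kernel}). We then show that multiplying this product by $e^{t|r|}$ is the same as averaging it over a random move of the parameter (Lemmas~\ref{lem:one} and~\ref{lem:move}). Repeated small moves carry any prior from one value of $\rho_1$ to a larger one, in such a way that the two marginal likelihoods cross at a prescribed value of $|r|$ (Lemma~\ref{lem:sweep}). The optimality theorems follow from this crossing property.

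\subsection{The likelihood}

For $a,r\in\bbR_+^p$, put $r_{<i}=\sum_{j<i}r_j$ and $b_i=(N-i+1)/2$. Note that $b_i\ge1$. Define
\begin{equation}\label{e:kernel}
f_b(x)=\sum_{m\ge0}\frac{(b)_m}{(1/2)_m}\frac{x^m}{m!},\qquad
K(a,r)=\prod_{i=1}^p f_{b_i}(a_ir_i)\,e^{a_ir_{<i}},\qquad
H(a,r)=\bbE K(\xi a,r).
\end{equation}
Here $\xi=L_y^2/2$. It has the Gamma$(N/2,1)$ law in the random design and equals $1/2$ in the fixed design.

\begin{lemma}\label{lem:kernel}
The average of $\ell_P(R)$ over the sign choices $P_i=\pm\sqrt{a_i}$ is $C(P)H(a,r)$, and $C(P)$ depends only on $|a|=\rho_1^2$. The function $H$ is finite, continuous and at least one on $\{|a|<\rmax^2,\ |r|\le1\}$.
\end{lemma}

\subsection{Constructing least favorable priors}

The construction starts with a single coordinate.

\begin{lemma}\label{lem:one}
Let $b\ge1$. For $x,t\ge0$ there is a probability measure $\nu^b_{x,t}$ on $[0,x+t]$, weakly continuous in $(x,t)$, such that
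\[
\int f_b(\lambda y)\,\nu^b_{x,t}(dy)=e^{t\lambda}f_b(\lambda x)\qquad\text{for all }\lambda\ge0 .
\]
\end{lemma}

The bound on the support lets us treat $t$ as a budget, and pass whatever one coordinate leaves unused to the next. Given $a\in\bbR_+^p$ and $t\ge0$, set $t_p=t$. For $i=p,p-1,\dots,1$,
\begin{equation}\label{e:move}
\text{draw }a_i'\sim\nu^{b_i}_{a_i,t_i}\qquad\text{and set}\qquad t_{i-1}=a_i+t_i-a_i'\ge0 .
\end{equation}

\begin{lemma}\label{lem:move}
The move \eqref{e:move} satisfies $|a'|\le|a|+t$, and $\bbE K(a',r)=e^{t|r|}K(a,r)$ for all $r\in\bbR_+^p$.
\end{lemma}

The multiplier depends on $r$ only through the ERM statistic $|r|$. Moreover, a chain of small moves can overshoot a level of $|a|$ only slightly. Optional stopping then gives the main lemma.

\begin{lemma}[Sweeping a prior]\label{lem:sweep}
Let $0\le\theta<\theta'<\rmax$ and $c\in(0,1]$. For every nonzero finite measure $\mu$ on $\{a\in\bbR_+^p:|a|=\theta^2\}$ there is a nonzero finite measure $\mu'$ on $\{a\in\bbR_+^p:|a|=\theta'^2\}$ such that
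\begin{equation}\label{e:crossing}
\int H(a,r)\,\mu'(da)-\int H(a,r)\,\mu(da)\quad
\begin{cases}\le0&\text{if }|r|\le c,\\ \ge0&\text{if }c\le|r|\le1.\end{cases}
\end{equation}
\end{lemma}

\subsection{Testing and estimating the canonical correlation}
\label{sec:main}

Let $\Phi_\theta$ be the distribution function of $\hrho_1^2$ when $\rho_1=\theta$. It is continuous and strictly increasing on $[0,1]$. Our first theorem says that no rule improves, in the worst case, on a rule that thresholds $\hrho_1$.

\begin{theorem}[Threshold rules cannot be improved]\label{thm:rules}
Let $q=1$, $0\le\theta_0<\dots<\theta_m<\rmax$ and $0=c_0<c_1\le\dots\le c_m\le c_{m+1}=1$. There are weights $w_0,\dots,w_m>0$ such that every rule satisfies
\[
\sum_{j=0}^m w_j\,\kappa(\varphi_j,\theta_j)\ \le\ \sum_{j=0}^m w_j\big(\Phi_{\theta_j}(c_{j+1})-\Phi_{\theta_j}(c_j)\big).
\]
Equality holds for the rule that decides $j$ when $c_j<\hrho_1^2\le c_{j+1}$.
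\end{theorem}

\paragraph{Proof sketch} Start from any prior at $\theta_0$ and sweep it to $\theta_1,\dots,\theta_m$ in turn, with crossing points $c_1,\dots,c_m$. The $j$th marginal likelihood is then the largest on $\{c_j<|r|\le c_{j+1}\}$. Hence the threshold rule is Bayes among rules that depend on $R$, and Lemma~\ref{lem:reduction} extends the comparison to all rules.

\begin{theorem}[The $R^2$ and $T^2$ tests are minimax]\label{thm:test}
Let $q=1$ and $N\ge p+1$. In both models, for all $0\le\theta_0<\theta<\rmax$ and $\alpha\in(0,1)$, the test that rejects when $\hrho_1^2>\Phi_{\theta_0}^{-1}(1-\alpha)$ is maximin at level $\alpha$ for \eqref{e:problem}.
\end{theorem}

Because Lemma~\ref{lem:sweep} accepts an arbitrary starting prior, Theorem~\ref{thm:rules} handles any number of hypotheses. This is what we need for estimation to additive accuracy $\epsilon$, the criterion of Gao et al.\ (2019, Section~3.1).

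\begin{theorem}[Exact optimality for estimation]\label{thm:estimate}
Let $q=1$, $N\ge p+1$ and $\epsilon>0$. For every estimator $\widetilde\rho$, possibly randomized, there is a nondecreasing function $g:[0,1]\to[0,\rmax]$ such that, for every $\theta\in[0,\rmax)$,
\[
\inf_{\rho_1=\theta}\bbP\big(|g(\hrho_1)-\theta|\le\epsilon\big)\ \ge\ \inf_{\rho_1=\theta}\bbP\big(|\widetilde\rho-\theta|\le\epsilon\big).
\]
\end{theorem}

Thus any accuracy and confidence that some method guarantees with $N\ge p+1$ samples are also guaranteed by recalibrated ERM with the same $N$. For testing, the sample complexity can be written down. In the random design, $\Phi_\theta=\Phi_{N,\theta}$ is the distribution function of the mixture (Fisher, 1928)
\[
\sum_{j\ge0}(1-\theta^2)^{N/2}\,\frac{(N/2)_j\,\theta^{2j}}{j!}\ \mathrm{Beta}\Big(\frac p2+j,\ \frac{N-p}2\Big).
\]

\begin{corollary}[Exact sample complexity]\label{cor:sample}
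Consider the random design with $q=1$, and let $0<\alpha<\beta<1$. The smallest sample size at which some level-$\alpha$ test for \eqref{e:problem} has power at least $\beta$ throughout $H_1$ is
\[
\min\Big\{N\ge p+1:\ \Phi_{N,\theta}\big(\Phi_{N,\theta_0}^{-1}(1-\alpha)\big)\le1-\beta\Big\}.
\]
\end{corollary}

\paragraph{Comparison to prior analysis} Up to parametrization, the likelihoods in Lemma~\ref{lem:kernel} are those of Giri, Kiefer and Stein (1963) and Giri and Kiefer (1964b). These authors reduced minimaxity for $\theta_0=0$ to the existence of a nonnegative solution of an integral equation, which they solved for $p=2$ and $N=3$. For $T^2$, Linnik, Pliss and Shalaevskii (1966) treated $p=2$ and $N=4$, and Shalaevskii (1971) treated general $N$. Accounts differ on whether that last proof covers every dimension or only $p=2$, so we claim no priority for $T^2$ with $\theta_0=0$. For $R^2$ in general, the earlier results known to us are local minimaxity as $\theta\to0$ (Giri and Kiefer, 1964a) and admissibility (Kiefer and Schwartz, 1965). We know of no earlier version of Theorem~\ref{thm:rules} or Theorem~\ref{thm:estimate}.

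Two ingredients come from elsewhere. The operator behind Lemma~\ref{lem:one} generates a self-similar sawtooth process, of the kind that Carmona, Petit and Yor (1998) intertwined with squared Bessel processes. Moving a measure to a boundary by stopping a Markov process is the balayage of potential theory. The new steps are the move \eqref{e:move} and its use for constructing priors.

\section{Suboptimality of ERM with two multivariate views}
\label{sec:multi}

Now let $p,q\ge2$ and $\theta_0=0$, and fix $\theta\in(0,\rmax)$ and $\alpha\in(0,1)$. We first consider alternatives with a single canonical pair,
\[
\mathcal S=\{\theta uv^\top:\ \norm u=\norm v=1\},
\]
the type of alternative used for the lower bound of Gao et al.\ (2019, Section~5.2).

\paragraph{Roadmap for this section} If ERM were optimal against $\mathcal S$, some marginal likelihood would be constant on the boundary of the best ERM-based test (Lemma~\ref{lem:boundary}). With two or more canonical correlations, this boundary contains a curve that can be continued analytically to infinity (Lemma~\ref{lem:curve}). The limit along that curve gives a contradiction (Lemma~\ref{lem:impossible}). Monotonicity of power then extends the conclusion from $\mathcal S$ to all of $H_1$.

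\subsection{The best ERM-based test}

Let $\eta$ be $\theta$ times the first coordinate of a uniform unit vector in $\bbR^q$. In the random design, multiply it further by an independent $\chi_N$ variable. Define the entire function
\[
\psi(x)=\sum_{m\ge0}\frac{\bbE\eta^{2m}}{(2m)!}\,x^m=\bbE\cosh(\eta\sqrt x).
\]
Let $\chi\sim\chi_N$, and let $\zeta$ be an independent uniform unit vector in $\bbR^p$. Given a random unit vector $u\in\bbR^p$ independent of $L_x$, put $z=L_x^\top u$. For symmetric $p\times p$ matrices $S$, define
\begin{equation}\label{e:FG}
F(S)=\bbE\,\psi(\chi^2\,\zeta^\top S\zeta),\qquad G(S)=\bbE\,\psi(z^\top Sz).
\end{equation}
Whatever the law of $u$, we have $\norm z\sim\chi_N$. Hence $F(S)$ is the average of $G(USU^\top)$ over orthogonal matrices $U$.

\begin{lemma}\label{lem:boundary}
Among ERM-based tests of level $\alpha$, the power on $\mathcal S$ is maximized by a test $\varphi^\circ=\mathbf 1\{F(RR^\top)>c\}$ with $c>1$. Its power on $\mathcal S$ is a constant $\beta^\circ>\alpha$.

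Suppose that no level-$\alpha$ test depending on $R$ has minimum power on $\mathcal S$ larger than $\beta^\circ$. Then there is a law of $u$ such that
\begin{equation}\label{e:boundary}
G(RR^\top)=c\qquad\text{whenever }\norm R<1\text{ and }F(RR^\top)=c .
\end{equation}
\end{lemma}

\subsection{Ruling out every prior}

Let $x^*=\theta^{-2}$ in the random design and $x^*=\infty$ in the fixed design. The functions $F$ and $G$ are real analytic on the set of symmetric matrices with all eigenvalues below $x^*$. We may therefore let one squared canonical correlation become negative.

\begin{lemma}[Continuation of the boundary]\label{lem:curve}
For each $s\le0$ there is a unique $\sigma(s)\in(0,x^*)$ such that $S_s=\diag(\sigma(s),s,0,\dots,0)$ satisfies $F(S_s)=c$. Moreover, $\sigma(s)/|s|\to0$ as $s\to-\infty$. If \eqref{e:boundary} holds, then
\begin{equation}\label{e:continued}
G(US_sU^\top)=c\qquad\text{for all }s\le0\text{ and all orthogonal }U .
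\end{equation}
\end{lemma}

\begin{lemma}\label{lem:impossible}
No law of $u$ satisfies \eqref{e:continued}.
\end{lemma}

\paragraph{Proof sketch} As $s\to-\infty$, the expectation in \eqref{e:continued} concentrates on long vectors $z$ that are nearly parallel to the first column of $U$. So \eqref{e:continued} forces the direction of $z$ to be asymptotically uniform, given that $\norm z$ is large. The triangular form of $L_x$ prevents this. A long $z$ points along the first axis if $u_1\ne0$, and has too little weight on that axis if $u_1=0$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
In either model, let $p,q\ge1$, $N\ge p+q$, $\theta\in(0,\rmax)$ and $\alpha\in(0,1)$. An ERM-based maximin test of level $\alpha$ for $\rho_1=0$ against $\rho_1\ge\theta$ exists if and only if $\min(p,q)=1$.
\end{theorem}

\paragraph{Comparison to prior analysis} Schwartz (1967) proved local minimaxity, as the signal tends to zero, for tests based on $\sum_i\hrho_i^2$. Theorem~\ref{thm:dichotomy} shows that against $\rho_1\ge\theta$ there is no exact counterpart at any positive separation. This applies to the statistics of Roy, Wilks, Pillai and Lawley--Hotelling, and to every other function of the empirical canonical correlations. Table~\ref{t:summary} lists the cases.

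\begin{table}[h]
\centering
\caption{Existence of an ERM-based maximin test for $\rho_1=0$ against $\rho_1\ge\theta$. Each entry holds for all $N\ge p+q$, all $\theta$ and all $\alpha$.}
\label{t:summary}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
Dimensions & Random design (CCA) & Fixed design (MANOVA)\\ \hline
$q=1$ & yes, the $R^2$ test & yes, the $T^2$ test\\ \hline
$p=1$ & yes, the $R^2$ test & yes, the $F$ test (classical)\\ \hline
$p,q\ge2$ & no & no\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

For Gaussian data with a scalar view, ERM loses nothing in the worst case, whether the canonical correlation is tested or estimated to a given accuracy. With two multivariate views, every ERM-based test of independence loses some worst-case power against $\rho_1\ge\theta$.

Our proof of the second statement does not quantify the loss, and it gives no closed form for a maximin test. Both questions remain open. We have also not addressed exact minimaxity for the canonical directions, for example under the alignment measure of Gao et al.\ (2019).

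\appendix

\section{Auxiliary Lemmas}

We use the following standard facts (Muirhead, 1982, Chapter~3; Eaton, 1989, Chapter~7).

\begin{lemma}\label{lem:bartlett}
Let $X\in\bbR^{N\times p}$ be standard Gaussian, with $N\ge p$. Then $Q_x$ is uniformly distributed and independent of $L_x$. The entries of $L_x$ are independent, with $(L_x)_{ii}\sim\chi_{N-i+1}$ and $(L_x)_{ji}\sim\mathcal N(0,1)$ for $j>i$. If $N\ge p+q$ and $Q\in\bbR^{N\times q}$ is a fixed matrix with orthonormal columns, then $Q_x^\top Q$ has density proportional to $\det(I-R^\top R)^{(N-p-q-1)/2}$ on $\{\norm R<1\}$.
\end{lemma}

In particular, under $\bbP_0$ the matrix $R$ has a positive density on the open unit ball. Its law is invariant under $R\mapsto URV$ for orthogonal $U$ and $V$.

\begin{lemma}\label{lem:coupling}
Let $M,M'\in\bbR^{n\times k}$ with $n\ge k$, and suppose that each ordered singular value of $M$ is at most the corresponding one of $M'$. Let $Z$ be a standard Gaussian matrix. Then the ordered singular values of $M+Z$ and of $M'+Z$ can be coupled so that the same inequalities hold almost surely.
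\end{lemma}

\begin{proof}
Stochastic order is preserved by weak limits, so we may assume that $M$ and $M'$ each have distinct positive singular values. Let $Z_t$ be a matrix Brownian motion. The ordered eigenvalues $s_i(t)\ge0$ of $(M+Z_t)^\top(M+Z_t)$ never collide, and they solve
\[
ds_i=2\sqrt{s_i}\,dw_i+\Big(n+\sum_{j\ne i}\frac{s_i+s_j}{s_i-s_j}\Big)dt
\]
with independent Brownian motions $w_i$ (Bru, 1989). From distinct initial values this system has a unique strong solution (Graczyk and Ma{\l}ecki, 2013). Drive the solutions $s$ and $s'$, started from $M$ and $M'$, by the same $w_i$. Stop them when a coordinate of either exceeds $\Lambda$ or a gap falls below $1/\Lambda$.

Before that time, on the event $s_i>s_i'$,
\[
\frac{s_i+s_j}{s_i-s_j}-\frac{s_i'+s_j'}{s_i'-s_j'}
=\frac{2\big(s_i'(s_j-s_j')-s_j'(s_i-s_i')\big)}{(s_i-s_j)(s_i'-s_j')}\le2\Lambda^3(s_j-s_j')^+ .
\]
Since $(\sqrt{s_i}-\sqrt{s_i'})^2\le|s_i-s_i'|$, the local time of $s_i-s_i'$ at zero vanishes (Revuz and Yor, 1999, Section~IX.3). By Tanaka's formula, the quantity $\delta(t)=\bbE\sum_i(s_i(t)-s_i'(t))^+$ for the stopped processes satisfies $\delta(t)\le2k\Lambda^3\int_0^t\delta$. Gronwall's inequality gives $\delta\equiv0$. Now let $\Lambda\to\infty$ and take $t=1$.
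\end{proof}

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:reduction}}

Let $\mathcal G$ be the group of maps $(X,Y)\mapsto(XA_x^\top,YA_y^\top)$, where $A_x,A_y$ are lower triangular with positive diagonals. In the fixed design we take $A_y=I$. These maps preserve the $\rho_i$, fix $Q_x$ and $Q_y$, and send $(L_x,L_y)$ to $(A_xL_x,A_yL_y)$.

(a) In the random design, write the diagonal blocks of the inverse covariance as $A_x^\top A_x$ and $A_y^\top A_y$ with $A_x,A_y$ as above. The corresponding map turns both blocks into identities, so it sends the distribution to some $\bbP_P$. The singular value decomposition of $P$ splits $\bbP_P$ into independent coordinates and independent pairs with inverse covariance $\left(\begin{smallmatrix}1&-t\\-t&1\end{smallmatrix}\right)$, where $t$ runs over the singular values. Such a pair has correlation $t$. In the fixed design, choose $A_x$ with $A_x\Sigma A_x^\top=I$ and put $P=A_xM$.

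(b) In both models,
\[
\frac{d\bbP_P}{d\bbP_0}=C(P)\exp\big(\tr(P^\top X^\top Y)\big),\qquad X^\top Y=L_xRL_y^\top .
\]
Under $\bbP_0$, the matrices $L_x$, $L_y$ and $(Q_x,Q_y)$ are independent. Integrating out $L_x$ and $L_y$ shows that the likelihood ratio of $(Q_x,Q_y)$ is $\ell_P(R)$, which proves (b). The display also shows that $(\bbP_P)$ is an exponential family with natural parameter $P$. Hence $P\mapsto\bbE_P\varphi$ is real analytic for every test $\varphi$.

(c) Regard rules as elements of $(L^\infty)^{m+1}$ for Lebesgue measure. Let $\mathcal C$ be the set of rules $(\varphi_j')$ with $\kappa(\varphi_j',\theta_j)\ge\kappa(\varphi_j,\theta_j)$ for all $j$. This set is nonempty, convex and weak-$*$ compact. The group $\mathcal G$ acts on it by weak-$*$ continuous affine maps.

Since $\mathcal G$ is solvable, the Markov--Kakutani theorem, applied successively along its derived series, gives a fixed point. The group acts simply transitively on the triangular factors. By Fubini's theorem the fixed point therefore agrees almost everywhere with a function of $(Q_x,Q_y)$. Replace it by its conditional expectation given $R$ under $\bbP_0$. By the proof of (b), this changes none of its expectations under the $\bbP_P$. \qed

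\subsection{Proof of Lemma~\ref{lem:monotone}}

\textbf{Fixed design\ } We may take $\Sigma=I$. Then $X_1=X^\top Y$ is $M$ plus a standard Gaussian matrix. Also $X^\top X=X_1X_1^\top+A$, where $A$ is an independent standard Wishart matrix with $N-q\ge p$ degrees of freedom. The numbers $\hrho_i^2/(1-\hrho_i^2)$ are the $k$ largest eigenvalues of $A^{-1/2}X_1X_1^\top A^{-1/2}$.

The law of $A$ is orthogonally invariant. So we may replace $X_1X_1^\top$ by the diagonal matrix of its ordered eigenvalues without changing the law of the $\hrho_i$. By Weyl's monotonicity theorem, each $\hrho_i$ is then nondecreasing in each diagonal entry. Lemma~\ref{lem:coupling}, applied to $M$ or to its transpose, finishes this case.

\medskip\noindent\textbf{Random design\ } We may take $x=Jy+e$, where $y$ and $e$ are independent standard Gaussian vectors and $J\in\bbR^{p\times q}$ is diagonal with entries $\rho_i/\sqrt{1-\rho_i^2}$. Conditionally on $Y$, this is a fixed design with design matrix $Q_y$ and $M=JL_y$. The eigenvalues of $M^\top M=L_y^\top J^\top JL_y$ are nondecreasing in each $\rho_i$. Apply the first case and average over $Y$. \qed

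\section{Proofs for Section~\ref{sec:scalar}}

\subsection{Proof of Lemma~\ref{lem:kernel}}

Since $\bbE\chi_n^{2m}=2^m(n/2)_m$ and $(2m)!=4^mm!\,(1/2)_m$, we have $\bbE\cosh(t\chi_n)=f_{n/2}(t^2/2)$. Condition on $L_y=\sqrt{2\xi}$. The exponent in \eqref{e:likelihood} is
\[
\sqrt{2\xi}\ \sum_{j\ge i}P_j\,(L_x)_{ji}\,R_i .
\]
By Lemma~\ref{lem:bartlett}, the entries below the diagonal contribute the factor $\exp(\xi\sum_{j>i}a_jr_i)$, whatever the signs of the $P_j$. After averaging over the signs, the diagonal entries contribute $\prod_if_{b_i}(\xi a_ir_i)$. The product is $K(\xi a,r)$, as claimed.

Clearly $K\ge1$. The exponent is symmetrically distributed after averaging over signs. Its absolute value is at most $\sqrt{2\xi}\,\norm{L_x^\top P}\norm R$, and $\norm{L_x^\top P}\sim\norm P\,\chi_N$. Therefore $K(\xi a,r)\le f_{N/2}(\xi|a||r|)$. In the random design,
\[
\bbE f_{N/2}(\xi t)=\sum_{m\ge0}\frac{(N/2)_m^2}{(1/2)_m\,m!}\,t^m<\infty\qquad\text{for }0\le t<1 .
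\]
In the fixed design $\xi$ is constant. In both cases, finiteness and continuity follow by dominated convergence. \qed

\subsection{Proof of Lemma~\ref{lem:one}}

Put $e_m(y)=(b)_my^m/((1/2)_m\,m!)$. Let $D$ be the linear operator on polynomials with $De_0=0$ and $De_m=e_{m-1}$. For $m\ge1$,
\[
Dy^m=\frac{m(m-1/2)}{m+b-1}\,y^{m-1}=my^{m-1}+\Big(b-\frac12\Big)\Big(\frac{b-1}{m+b-1}-1\Big)y^{m-1}.
\]
Let $V\sim\mathrm{Beta}(b-1,1)$, with $V=0$ if $b=1$. Then $\bbE V^m=(b-1)/(m+b-1)$ for $m\ge1$. So every polynomial $g$ satisfies
\begin{equation}\label{e:generator}
Dg(y)=g'(y)+\frac{b-1/2}{y}\big(\bbE g(Vy)-g(y)\big)\quad(y>0),\qquad Dg(0)=\frac{g'(0)}{2b}.
\end{equation}
Because $D$ lowers degrees, $e^{sD}g$ is a finite sum.

We claim that $(e^{tD}g)(x)\ge0$ whenever $g\ge0$ on $[0,x+t]$. The polynomial $u(s,y)=(e^{sD}g)(y)$ satisfies $\partial_su=Du$. Fix $\delta>0$, and suppose that $u+\delta s$ has a negative minimum over the triangle $\{s\ge0,\ y\ge0,\ s+y\le x+t\}$, attained at $(s,y)$. Then $s>0$, since $u(0,\cdot)=g$. Small steps in the directions $(-1,0)$ and $(-1,1)$ stay in the triangle. Hence, at $(s,y)$,
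\begin{equation}\label{e:minimum}
\partial_su\le-\delta,\qquad\partial_yu-\partial_su\ge\delta .
\end{equation}
If $y>0$, minimality gives $\bbE u(s,Vy)\ge u(s,y)$. Then \eqref{e:generator} gives $\partial_su\ge\partial_yu$, contradicting \eqref{e:minimum}. If $y=0$, then \eqref{e:generator} gives $\partial_yu-\partial_su=(2b-1)\partial_su<0$, again contradicting \eqref{e:minimum}. So $u+\delta s\ge0$ on the triangle. Letting $\delta\to0$ proves the claim.

Thus $g\mapsto(e^{tD}g)(x)$ is a positive linear functional on polynomials on $[0,x+t]$, and it maps $1$ to $1$. By the theorems of Weierstrass and Riesz, it is integration against a probability measure $\nu^b_{x,t}$ on that interval. The moments of this measure are polynomials in $(x,t)$, which gives weak continuity. Finally, since all terms are nonnegative,
\[
\int f_b(\lambda y)\,\nu^b_{x,t}(dy)=\sum_{m\ge0}\lambda^m(e^{tD}e_m)(x)=\sum_{m\ge0}\lambda^m\sum_{j=0}^m\frac{t^j}{j!}\,e_{m-j}(x)=e^{t\lambda}f_b(\lambda x).
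\]
\qed

\subsection{Proof of Lemma~\ref{lem:move}}

Summing the relations $a_i'+t_{i-1}=a_i+t_i$ gives $|a'|=|a|+t-t_0\le|a|+t$.

Let $K_i$ be the product of the first $i$ factors in \eqref{e:kernel}, with $K_0=1$. We show by induction on $i$ that
\[
\bbE\big[K_i(a',r)\,\big|\,a'_{i+1},\dots,a'_p\big]=e^{t_i(r_1+\dots+r_i)}K_i(a,r).
\]
This is trivial for $i=0$. For $i\ge1$, condition also on $a_i'$. By the induction hypothesis, the conditional expectation of $K_i(a',r)$ is
\[
f_{b_i}(a_i'r_i)\,e^{(a_i'+t_{i-1})r_{<i}}K_{i-1}(a,r)=f_{b_i}(a_i'r_i)\,e^{(a_i+t_i)r_{<i}}K_{i-1}(a,r).
\]
Only the first factor on the right depends on $a_i'$. By Lemma~\ref{lem:one}, its conditional mean is $e^{t_ir_i}f_{b_i}(a_ir_i)$. This completes the induction, and the case $i=p$ is the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}

We may assume that $\mu$ is a probability measure. Fix $h>0$ with $\theta'^2+h<\rmax^2$. From a point $a$, draw $a'$ by \eqref{e:move} with $t=h$. Define the next state $a''$ and a discount $\omega\in(0,1)$ by
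\begin{align*}
a''&=a'/(1+ch),&\omega&=(1+ch)^{-N/2}&&\text{(random design)},\\
a''&=a',&\omega&=e^{-ch/2}&&\text{(fixed design)}.
\end{align*}
In both cases $|a''|\le|a|+h$. We claim that
\begin{equation}\label{e:step}
\omega\,\bbE H(a'',r)=\bbE\big[e^{h\xi(|r|-c)}K(\xi a,r)\big].
\end{equation}
Note that $K(ta,r)=K(a,tr)$ for $t\ge0$. In the fixed design, \eqref{e:step} is Lemma~\ref{lem:move} applied at $r/2$. In the random design, Lemma~\ref{lem:move} and Tonelli's theorem give
\[
\bbE H(a'',r)=\frac1{\Gamma(N/2)}\int_0^\infty x^{N/2-1}e^{-x}\exp\Big(\frac{hx|r|}{1+ch}\Big)\,K\Big(a,\frac{xr}{1+ch}\Big)\,dx .
\]
The substitution $x=(1+ch)y$ turns this into \eqref{e:step}.

Run this transition as a Markov chain $A_0,A_1,\dots$ with $A_0\sim\mu$, and let $\tau=\inf\{n:|A_n|\ge\theta'^2\}$. Up to time $\tau$ the chain stays in $\{|a|\le\theta'^2+h\}$, where $H(\cdot,r)$ is bounded for $|r|\le1$. By \eqref{e:step}, the bounded process
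\[
\omega^{n\wedge\tau}H(A_{n\wedge\tau},r)
\]
is a supermartingale if $|r|\le c$, and a submartingale if $c\le|r|\le1$. On $\{\tau=\infty\}$ it tends to zero. Letting $n\to\infty$ shows that \eqref{e:crossing} holds with $\mu'$ replaced by
\[
\mu_h(\cdot)=\bbE\big[\omega^\tau\,\mathbf 1\{\tau<\infty,\ A_\tau\in\cdot\,\}\big].
\]
This measure has mass at most one, and it is supported on $\{\theta'^2\le|a|\le\theta'^2+h\}$. Along some sequence $h\to0$ it converges weakly to a measure $\mu'$ on $\{|a|=\theta'^2\}$. Since $H$ is continuous, \eqref{e:crossing} passes to the limit for every $r$. At $|r|=c$ it is an equality and $H\ge1$, so $\mu'\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:rules}}

Let $\mu_0$ be a point mass on $\{|a|=\theta_0^2\}$. For $j=1,\dots,m$, obtain $\mu_j$ on $\{|a|=\theta_j^2\}$ from $\mu_{j-1}$ by Lemma~\ref{lem:sweep} with $c=c_j$. Put $h_j(r)=\int H(a,r)\,\mu_j(da)$.

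Let $w_j>0$ be the mass of $\mu_j$ divided by the value of $C(P)$ at $\norm P=\theta_j$. By Lemma~\ref{lem:kernel}, we have $h_j=w_j\int\ell_P\,\pi_j(dP)$ for a probability measure $\pi_j$ on $\{\norm P=\theta_j\}$.

If $c_j<|r|\le c_{j+1}$, then \eqref{e:crossing} gives $h_0(r)\le\dots\le h_j(r)$ and $h_j(r)\ge\dots\ge h_m(r)$. Given any rule, take $(\bar\varphi_j)$ from Lemma~\ref{lem:reduction}(c). Then
\[
\sum_jw_j\,\kappa(\varphi_j,\theta_j)\le\sum_j\bbE_0[\bar\varphi_jh_j]\le\bbE_0\max_jh_j=\sum_j\bbE_0\big[h_j\,\mathbf 1\{c_j<|r|\le c_{j+1}\}\big].
\]
Under every $\bbP_P$ with $\norm P=\theta_j$, the variable $|r|=\hrho_1^2$ has distribution function $\Phi_{\theta_j}$. So the $j$th term on the right equals $w_j(\Phi_{\theta_j}(c_{j+1})-\Phi_{\theta_j}(c_j))$. The same fact gives equality for the threshold rule. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

Let $c=\Phi_{\theta_0}^{-1}(1-\alpha)\in(0,1)$. By Lemma~\ref{lem:monotone}, the stated test has level $\alpha$, and its minimum power on $H_1$ is $1-\Phi_\theta(c)$.

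Let $\varphi$ be any test of level $\alpha$, so that $\kappa(1-\varphi,\theta_0)\ge1-\alpha$. Apply Theorem~\ref{thm:rules} to the rule $(1-\varphi,\varphi)$, with $m=1$, $\theta_1=\theta$ and $c_1=c$. This gives
\[
w_0(1-\alpha)+w_1\,\kappa(\varphi,\theta)\le w_0(1-\alpha)+w_1\big(1-\Phi_\theta(c)\big).
\]
Since $w_1>0$, we conclude that $\inf_{H_1}\bbE\varphi\le\kappa(\varphi,\theta)\le1-\Phi_\theta(c)$. \qed

\subsection{Proof of Theorem~\ref{thm:estimate}}

Write $\kappa(\theta)=\inf_{\rho_1=\theta}\bbP(|\widetilde\rho-\theta|\le\epsilon)$. Call $\theta_0<\dots<\theta_m$ a \emph{chain} if consecutive terms differ by more than $2\epsilon$ and every $\kappa(\theta_j)$ is positive. Given a chain, set $c_0=0$ and define $c_1,\dots,c_{m+1}\in(0,1]$ successively by
\begin{equation}\label{e:greedy}
\Phi_{\theta_j}(c_{j+1})=\Phi_{\theta_j}(c_j)+\kappa(\theta_j).
\end{equation}

We must check that the right side is at most one. This is clear for $j=0$. For $j\ge1$, consider the rule that decides $i\in\{0,\dots,j\}$ when $|\widetilde\rho-\theta_i|\le\epsilon$, and decides $0$ if there is no such $i$. It is well defined because these events are disjoint. Theorem~\ref{thm:rules} with thresholds $c_1,\dots,c_j$ gives
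\[
\sum_{i\le j}w_i\kappa(\theta_i)\le\sum_{i<j}w_i\kappa(\theta_i)+w_j\big(1-\Phi_{\theta_j}(c_j)\big).
\]
Since $w_j>0$, this is the required inequality.

Call $c_{m+1}$ the value of the chain. Let $v(x)$ be the supremum of the values of chains with $\theta_m\le x$. Let $v^-(x)$ be the supremum over chains with $\theta_m<x$. An empty supremum is zero.

Suppose $\kappa(\theta)>0$; otherwise there is nothing to prove at $\theta$. Then $\theta$ is a chain by itself, and it can be appended to any chain that ends strictly below $\theta-2\epsilon$. By \eqref{e:greedy} and the continuity of $\Phi_\theta$,
\begin{equation}\label{e:coverage}
\Phi_\theta(v(\theta))-\Phi_\theta\big(v^-(\theta-2\epsilon)\big)\ge\kappa(\theta).
\end{equation}
Define the nondecreasing function $g_0(t)=\inf\{x\ge0:v(x)\ge t\}$, with $\inf\emptyset=\infty$. If $v^-(\theta-2\epsilon)<t\le v(\theta)$, then $\theta-2\epsilon\le g_0(t)\le\theta$. By \eqref{e:coverage}, the function $g(t)=\min\{g_0(t^2)+\epsilon,\ \rmax\}$ has the stated property. \qed

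\subsection{Proof of Corollary~\ref{cor:sample}}

For $N\ge p+1$, the criterion follows from Theorem~\ref{thm:test}. It remains to show that $N\le p$ samples never suffice. Samples can be discarded, so we may take $N=p$.

Lemma~\ref{lem:reduction} and the computation in Lemma~\ref{lem:kernel} remain valid. Now $|r|=1$, $b_p=1/2$ and $f_{1/2}(x)=e^x$. For $a=(0,\dots,0,t^2)$ with $t\in[0,1)$, we get $H(a,r)=\bbE e^{\xi t^2}=(1-t^2)^{-N/2}$. So the sign-averaged likelihood ratio equals one for every $t$. Taking $t=\theta_0$ and $t=\theta$ in Lemma~\ref{lem:reduction}(c) gives $\kappa(1-\varphi,\theta_0)+\kappa(\varphi,\theta)\le1$ for every test $\varphi$. A test of level $\alpha$ therefore has worst-case power at most $\alpha<\beta$. \qed

\section{Proofs for Section~\ref{sec:multi}}

\subsection{Properties of $\psi$, $F$ and $G$}
\label{sec:properties}

The function $\psi$ has positive Taylor coefficients, and $\psi(0)=1$. For $x\ge0$ we have $\psi(-x)=\bbE\cos(\eta\sqrt x)$. Since $q\ge2$, the variable $\eta$ has a density. Hence
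\begin{equation}\label{e:negative}
|\psi(x)|\le1\quad\text{for }x\le0,\qquad\psi(x)\to0\quad\text{as }x\to-\infty .
\end{equation}

The coefficient of $x^m$ in $\bbE\psi(x\chi^2)$ is
\[
\frac{\theta^{2m}(N/2)_m^2}{m!\,(q/2)_m}\quad\text{(random design)},\qquad
\frac{(\theta^2/2)^m(N/2)_m}{m!\,(q/2)_m}\quad\text{(fixed design)}.
\]
So $\bbE\psi(x\chi^2)<\infty$ for $0\le x<x^*$. For complex $w$,
\[
|\psi(w)|\le\psi\big((\operatorname{Re}\sqrt w)^2\big)\le\psi\big((\operatorname{Re}w)^++|\operatorname{Im}w|\big).
\]
This bound dominates the integrands in \eqref{e:FG} on a complex neighborhood of any real symmetric $S$ with all eigenvalues below $x^*$. Therefore $F$ and $G$ are real analytic at every such $S$. On positive semidefinite matrices, $F$ has a positive derivative in each eigenvalue.

Put $B=\zeta_1^2+\zeta_2^2$ and $W=\zeta_1^2/B$. These variables are independent, with $W\sim\mathrm{Beta}(\frac12,\frac12)$ and $B\sim\mathrm{Beta}(1,\frac{p-2}2)$, where $B=1$ if $p=2$. For $x<x^*$ let $\Psi(x)=\bbE\psi(x\chi^2B)$. Then
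\begin{equation}\label{e:two}
f(s_1,s_2):=F\big(\diag(s_1,s_2,0,\dots,0)\big)=\bbE\,\Psi\big(s_1W+s_2(1-W)\big).
\end{equation}
We have $|\Psi|\le1$ on $(-\infty,0]$. On $[0,x^*)$ we have $\Psi(x)=\sum_m\Psi_mx^m$, with $\Psi_0=1$ and all $\Psi_m>0$. Since $\bbE B^m=m!/(p/2)_m$, in the random design
\begin{equation}\label{e:pole}
\Psi_m=\frac{\theta^{2m}(N/2)_m^2}{(p/2)_m(q/2)_m}\ge\theta^{2m},\qquad\text{so}\qquad\Psi(x)\ge\frac{x^*}{x^*-x}\quad\text{for }0\le x<x^* .
\end{equation}

Finally, for each fixed $s_2\le0$,
\begin{equation}\label{e:blowup}
f(s_1,s_2)\to\infty\qquad\text{as }s_1\uparrow x^* .
\end{equation}
To see this, apply Fatou's lemma to \eqref{e:two}, using $\Psi\ge-1$. In the fixed design the integrand tends to infinity almost surely. In the random design, \eqref{e:pole} bounds its limit from below by a positive multiple of $1/(1-W)$ for $W$ near one, and this is not integrable.

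\subsection{Proof of Lemma~\ref{lem:boundary}}

The constant $C(P)$ takes a single value $C$ on $\mathcal S$. For $P=\theta uv^\top$,
\[
\ell_P(R)=C\,\bbE\exp\big(\theta\,(L_x^\top u)^\top R\,(L_y^\top v)\big).
\]
This is jointly continuous in $P\in\mathcal S$ and $\norm R\le1$, by dominated convergence. For every $v$, the length $\norm{L_y^\top v}$ is $\chi_N$-distributed in the random design and equals one in the fixed design. Let $\pi$ be a prior on $\mathcal S$, represented by a random pair $(u,v)$, and put $\ell_\pi=\int\ell_P\,d\pi$. For independent uniformly distributed orthogonal matrices $U$ and $V$, we obtain
\begin{equation}\label{e:averages}
\bbE_V\,\ell_\pi(RV)=C\,G(RR^\top),\qquad\bbE_{U,V}\,\ell_\pi(URV)=C\,F(RR^\top).
\end{equation}

The null law of $R$ is invariant under $R\mapsto URV$. So an ERM-based test $\varphi$ has power $C\,\bbE_0[\varphi\,F(RR^\top)]$ at every point of $\mathcal S$. The function $R\mapsto F(RR^\top)$ increases strictly along rays, starting from the value one, and $R$ has a density. Hence there is $c>1$ with $\bbE_0\varphi^\circ=\alpha$. The Neyman--Pearson lemma gives the first assertion, including $\beta^\circ>\alpha$.

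For the second assertion, consider the bilinear function $(\varphi,\pi)\mapsto\bbE_0[\varphi\ell_\pi]$. Here $\varphi$ ranges over the weak-$*$ compact convex set of level-$\alpha$ tests depending on $R$, and $\pi$ ranges over the weakly compact convex set of priors on $\mathcal S$. The function is continuous in each argument. By the minimax theorem and the hypothesis, there is a prior $\pi$ against which no such test has power above $\beta^\circ$. Thus $\varphi^\circ$ is most powerful against $\pi$.

By the necessity part of the Neyman--Pearson lemma, there is a constant $c'$ such that, inside the open unit ball, $\ell_\pi\ge c'$ almost everywhere on $\{F(RR^\top)>c\}$ and $\ell_\pi\le c'$ almost everywhere on $\{F(RR^\top)<c\}$. By continuity, these inequalities hold everywhere on those open sets. If $\norm R<1$ and $F(RR^\top)=c$, then $(1+\delta)R$ lies in the first set and $(1-\delta)R$ in the second for small $\delta>0$. So $\ell_\pi(R)=c'$.

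This level set is invariant under $R\mapsto URV$. The second identity in \eqref{e:averages} now gives $c'=Cc$, and the first gives \eqref{e:boundary}. \qed

\subsection{Proof of Lemma~\ref{lem:curve}}

\textbf{The curve\ } Let $0<s_1<x^*$ and $s_2<s_1$. Put $x_w=s_1w+s_2(1-w)$ and $\lambda(w)=\sqrt{w/(1-w)}$. Then $\lambda(0)=0$ and $\lambda'>0$. By \eqref{e:two} and Fubini's theorem,
\[
\partial_1f(s_1,s_2)=\frac1\pi\int_0^1\lambda(w)\,\Psi'(x_w)\,dw=\frac1\pi\int_0^1\lambda'(w)\,\frac{\Psi(s_1)-\Psi(x_w)}{s_1-s_2}\,dw .
\]
This is positive, because $\Psi$ is at most one on $(-\infty,0]$ and increases strictly from one on $[0,x^*)$.

For $s\le0$ we have $f(0,s)\le1<c$. Together with \eqref{e:blowup}, this gives a unique root $\sigma(s)\in(0,x^*)$ of $f(\cdot,s)=c$. By the implicit function theorem, $\sigma$ extends to a real analytic function on $(-\infty,\delta)$ for some $\delta>0$, with $0<\sigma(s)<x^*$ and $f(\sigma(s),s)=c$ throughout.

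In the random design $\sigma$ is bounded, so $\sigma(s)/|s|\to0$. In the fixed design, suppose that $\sigma(s)\ge b|s|$ for some $b>0$ along a sequence $s\to-\infty$. Then the argument of $\Psi$ in \eqref{e:two} tends to infinity on the event $\{W>1/(1+b)\}$. Fatou's lemma gives $f(\sigma(s),s)\to\infty$, a contradiction.

\medskip\noindent\textbf{Continuation\ } Assume \eqref{e:boundary}, and fix an orthogonal $U$. For $y$ in the simplex $\{y\in\bbR_+^k:|y|=1\}$, put $S(y)=U\diag(y,0,\dots,0)U^\top$. The function $t\mapsto F(tS(y))$ starts at one and has a positive derivative. It is at least $f(t\max_iy_i,0)$, so by \eqref{e:blowup} it tends to infinity as $t\max_iy_i\uparrow x^*$. It therefore equals $c$ at a unique point $t(y)$. By the implicit function theorem, $t(y)$ is continuous on the simplex and real analytic in its relative interior.

At the barycenter, $t(y)\max_iy_i<1$. Otherwise $F(RR^\top)\le c$ would hold on the whole unit ball, and $\varphi^\circ$ would never reject. So \eqref{e:boundary} gives $G(t(y)S(y))=c$ for $y$ near the barycenter. By analyticity and continuity, this holds on the whole simplex.

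Taking $y$ supported on its first two coordinates, we obtain
\[
G\big(U\diag(\sigma(s),s,0,\dots,0)\,U^\top\big)=c\qquad\text{for }0<s<\delta .
\]
The left side is real analytic in $s\in(-\infty,\delta)$, so the identity holds for all $s\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:impossible}}

Write $\chi=\norm z$, and fix a continuous function $g:[0,1]\to\bbR$.

\medskip\noindent\textbf{The direction of a long vector\ } Realize $L_x$ from a standard Gaussian matrix $X$ independent of $u$. Then $z=Q_x^\top Xu$ and $\chi=\norm{Xu}$. The ratio $z_1^2/\chi^2$ is the squared cosine of the angle between $Xu$ and the first column of $X$. In distribution, that column is $u_1Xu+\sqrt{1-u_1^2}\,e$, where $u$, $Xu$ and $e$ are independent and the last two are standard Gaussian in $\bbR^N$.

Condition on $\chi=t$ and let $t\to\infty$. If $u_1\ne0$, the squared cosine tends to one. If $u_1=0$, it has the $\mathrm{Beta}(\frac12,\frac{N-1}2)$ law for every $t$. Therefore
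\begin{equation}\label{e:long}
\bar g(t):=\bbE\big[g(z_1^2/\chi^2)\,\big|\,\chi=t\big]\ \longrightarrow\ g_\infty:=\int g\,d\nu,
\end{equation}
where $\nu=\bbP(u_1\ne0)\,\delta_1+\bbP(u_1=0)\,\mathrm{Beta}(\frac12,\frac{N-1}2)$ and $\delta_1$ is the point mass at one.

\medskip\noindent\textbf{A consequence of \eqref{e:continued}\ } Suppose that \eqref{e:continued} holds. Let $U$ be a uniformly distributed orthogonal matrix independent of $z$. We will show that
\begin{equation}\label{e:uniform}
\bbE g(U_{11}^2)=g_\infty .
\end{equation}
The vector $\zeta=U^\top z/\chi$ is uniform and independent of $z$. Define $B$ and $W$ from it as in Appendix~\ref{sec:properties}, and put $x_s=\sigma(s)W+s(1-W)$. Then $z^\top US_sU^\top z=\chi^2Bx_s$. Multiplying \eqref{e:continued} by $g(U_{11}^2)-g_\infty$ and averaging over $U$ gives
\[
c\,\big(\bbE g(U_{11}^2)-g_\infty\big)=\bbE\big[(g(U_{11}^2)-g_\infty)\,\psi(\chi^2Bx_s)\big].
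\]

The first column of $U$ and the vector $z/\chi$ have squared inner product $\zeta_1^2=BW$. Hence $|U_{11}^2-z_1^2/\chi^2|\le\sqrt{1-BW}$. Add and subtract $g(z_1^2/\chi^2)$ on the right side above, and use the independence of $z$ and $(B,W)$. With $\omega_g$ denoting the modulus of continuity of $g$, we get
\begin{equation}\label{e:error}
c\,\big|\bbE g(U_{11}^2)-g_\infty\big|\le\bbE\big[\mathcal E\,|\psi(\chi^2Bx_s)|\big],\qquad
\mathcal E=\omega_g\big(\sqrt{1-BW}\big)+|\bar g(\chi)-g_\infty| .
\end{equation}
The variable $\mathcal E$ is bounded. It is small when $\chi$ is large and both $B$ and $W$ are near one.

For $0<x<x^*$, let $\mathbb Q_x$ be the law of $(\chi,B)$ reweighted by $\psi(x\chi^2B)/\Psi(x)$. Expanding $\psi$ shows that $\mathbb Q_x$ is a mixture over $m\ge0$ with weights $\Psi_mx^m/\Psi(x)$. Under the $m$th component, $\chi\sim\chi_{N+2m}$ and $B\sim\mathrm{Beta}(1+m,\frac{p-2}2)$. Each fixed weight tends to zero as $x\uparrow x^*$. In the random design this follows from \eqref{e:pole}, and in the fixed design from $\Psi(x)\ge\Psi_{m+1}x^{m+1}$. Thus $\chi\to\infty$ and $B\to1$ in $\mathbb Q_x$-probability as $x\uparrow x^*$.

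Given $\delta>0$, we can therefore choose $\bar x\in(0,x^*)$ and $\bar w<1$ so that the $\mathbb Q_x$-mean of $\mathcal E$ is at most $\delta$ whenever $\bar x<x<x^*$ and $W$ is held at a value above $\bar w$. Split the expectation in \eqref{e:error} into two parts.
\begin{itemize}
\item On $\{x_s\le\bar x\}$, we have $|\psi(\chi^2Bx_s)|\le\psi(\chi^2\bar x)$, which is integrable. Since $\sigma(s)/|s|\to0$, we have $x_s\to-\infty$ almost surely as $s\to-\infty$. By \eqref{e:negative} and dominated convergence, this part tends to zero.
\item On $\{x_s>\bar x\}$, we have $1-W\le\sigma(s)/|s|$, so $W>\bar w$ once $|s|$ is large. Conditioning on $W$ bounds this part by $\delta\,\bbE[\Psi(x_s)\mathbf 1\{x_s>\bar x\}]$. This is at most $\delta(c+1)$, because $\bbE\Psi(x_s)=c$ and $\Psi\ge-1$.
\end{itemize}
Letting $s\to-\infty$ and then $\delta\to0$ proves \eqref{e:uniform}.

\medskip\noindent\textbf{The contradiction\ } Since $g$ was arbitrary, \eqref{e:long} and \eqref{e:uniform} show that $\nu$ is the law of $U_{11}^2$, which is $\mathrm{Beta}(\frac12,\frac{p-1}2)$. For $p\ge2$ this law has no atom, so $u_1=0$ almost surely. Comparing means then gives $1/N=1/p$, which contradicts $N\ge p+q$. \qed

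\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\textbf{The case $\min(p,q)=1$\ } For $q=1$ this is Theorem~\ref{thm:test}. For $p=1$ in the random design, exchange the two views. For $p=1$ in the fixed design, averaging \eqref{e:likelihood} uniformly over $\norm P=\theta$ gives an increasing function of $\norm R=\hrho_1$. The Neyman--Pearson lemma, Lemma~\ref{lem:reduction}(c) and Lemma~\ref{lem:monotone} then show that thresholding $\hrho_1$ is maximin.

\medskip\noindent\textbf{The case $p,q\ge2$\ } By Lemma~\ref{lem:boundary}, every ERM-based test of level $\alpha$ has worst-case power at most $\beta^\circ$. We construct a test that does strictly better. It will depend only on $R$, so by Lemma~\ref{lem:reduction}(a) it suffices to evaluate it under the distributions $\bbP_P$.

Lemmas~\ref{lem:boundary}--\ref{lem:impossible} give a level-$\alpha$ test $\varphi'$, depending on $R$, whose power on $\mathcal S$ is at least $\beta^\circ+2\delta$ for some $\delta>0$. Power is continuous in $P$ and $\mathcal S$ is compact. So there is $\epsilon\in(0,\rmax-\theta)$ such that $\varphi'$ has power at least $\beta^\circ+\delta$ on
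\[
\mathcal S_\epsilon=\{P:\ \theta\le\rho_1\le\theta+\epsilon,\ \rho_2\le\epsilon\}.
\]

Let $\beta(t_1,t_2)$ be the power of $\varphi^\circ$ at the matrix $P$ with diagonal $(t_1,t_2,0,\dots,0)$ and zeros elsewhere. This function is symmetric and real analytic. By Lemma~\ref{lem:monotone}, it is nondecreasing in $t_1,t_2\ge0$.

The function $t\mapsto\beta(t,0)$ is not constant, since $\beta(\theta,0)=\beta^\circ>\alpha$. Being analytic and nondecreasing, it is strictly increasing. The function $t\mapsto\beta(\theta,t)$ is not constant either, since $\beta(\theta,t)\ge\beta(0,t)>\beta^\circ$ for $t>\theta$. So it too is strictly increasing. By Lemma~\ref{lem:monotone}, the test $\varphi^\circ$ has power at least $\beta^\circ$ whenever $\rho_1\ge\theta$. If moreover $P\notin\mathcal S_\epsilon$, its power is at least
\[
\beta^+=\min\{\beta(\theta+\epsilon,0),\ \beta(\theta,\epsilon)\}>\beta^\circ .
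\]

Choose $\lambda\in(0,1)$ with $(1-\lambda)\beta^+>\beta^\circ$. The test $(1-\lambda)\varphi^\circ+\lambda\varphi'$ has level $\alpha$, and its power on $H_1$ is at least
\[
\min\{\beta^\circ+\lambda\delta,\ (1-\lambda)\beta^+\}>\beta^\circ .
\]
Hence no ERM-based test is maximin. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Z.~Bao, J.~Hu, G.~Pan and W.~Zhou (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Annals of Statistics} 47.
\item M.-F.~Bru (1989). Diffusions of perturbed principal component analysis. \emph{Journal of Multivariate Analysis} 29.
\item P.~Carmona, F.~Petit and M.~Yor (1998). Beta-gamma random variables and intertwining relations between certain Markov processes. \emph{Revista Matem\'atica Iberoamericana} 14.
\item M.~L.~Eaton (1989). \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.
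\item R.~A.~Fisher (1928). The general sampling distribution of the multiple correlation coefficient. \emph{Proceedings of the Royal Society A} 121.
\item C.~Gao, D.~Garber, N.~Srebro, J.~Wang and W.~Wang (2019). Stochastic canonical correlation analysis. \emph{Journal of Machine Learning Research} 20. arXiv:1702.06533.
\item C.~Gao, Z.~Ma and H.~H.~Zhou (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Annals of Statistics} 45.
\item N.~Giri and J.~Kiefer (1964a). Local and asymptotic minimax properties of multivariate tests. \emph{Annals of Mathematical Statistics} 35.
\item N.~Giri and J.~Kiefer (1964b). Minimax character of the $R^2$-test in the simplest case. \emph{Annals of Mathematical Statistics} 35.
\item N.~Giri, J.~Kiefer and C.~Stein (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. \emph{Annals of Mathematical Statistics} 34.
\item P.~Graczyk and J.~Ma{\l}ecki (2013). Multidimensional Yamada--Watanabe theorem and its applications to particle systems. \emph{Journal of Mathematical Physics} 54.
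\item P.~Groeneboom and D.~R.~Truax (2000). A monotonicity property of the power function of multivariate tests. \emph{Indagationes Mathematicae} 11.
\item H.~Hotelling (1936). Relations between two sets of variates. \emph{Biometrika} 28.
\item W.~James and C.~Stein (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium}, volume 1.
\item J.~Kiefer and R.~Schwartz (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Annals of Mathematical Statistics} 36.
\item Yu.~V.~Linnik, V.~A.~Pliss and O.~V.~Shalaevskii (1966). On the theory of Hotelling's test. \emph{Doklady Akademii Nauk SSSR} 168.
\item Z.~Ma and X.~Li (2020). Subspace perspective on canonical correlation analysis: dimension reduction and minimax rates. \emph{Bernoulli} 26. arXiv:1605.03662.
\item R.~J.~Muirhead (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
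\item M.~D.~Perlman and I.~Olkin (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. \emph{Annals of Statistics} 8.
\item D.~Revuz and M.~Yor (1999). \emph{Continuous Martingales and Brownian Motion}, third edition. Springer.
\item \emph{Ridge canonical correlation analysis in high dimensions: optimality and tuning}. Preprint, arXiv:2612.50207.
\item R.~Schwartz (1967). Locally minimax tests. \emph{Annals of Mathematical Statistics} 38.
\item O.~V.~Shalaevskii (1971). Minimax character of Hotelling's $T^2$ test. I. In \emph{Investigations in Classical Problems of Probability Theory and Mathematical Statistics}. Consultants Bureau.
\item J.~B.~Simaika (1941). On an optimum property of two important statistical tests. \emph{Biometrika} 32.
\end{list}

\end{document}
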